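# Simultaneous inference for conditional Fréchet means on every complete Riemannian manifold via bias-corrected score inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct simultaneous confidence tubes for conditional Fréchet means with responses in an arbitrary complete Riemannian manifold. The Riemannian robust bias correction (RRBC) tubes of Miyazaki and Im (2026) require either a Hadamard response space or compactly supported responses that avoid the cut locus of the mean. We invert a bias-corrected, smoothed score statistic instead. The resulting tube is valid without undersmoothing and without conditions on curvature, support, the cut locus, the Hessian, or uniqueness of the mean. It is asymptotically exact whenever the Fréchet function grows at some polynomial rate away from its minimizers. We bound the coverage error uniformly over distributions, and $2+\epsilon$ moments suffice in every predictor dimension. Under the assumptions of Miyazaki and Im, the tube agrees with theirs to first order. Examples on the circle show that its radius is optimal up to logarithmic factors, and that RRBC coverage can tend to zero outside those assumptions.

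**Keywords:** Fréchet regression; cut locus; robust bias correction; simultaneous confidence tube; multiplier bootstrap.

## 1 Introduction

In Fréchet regression, the regression function at a predictor value is the minimizer of the conditional expected squared distance to the response (Petersen and Müller, 2019). Local estimators of this function converge uniformly (Chen and Müller, 2022) and extend to Riemannian predictors (Im and Jeon, 2026). Conclusions about a whole predictor region also require a simultaneous confidence tube that accounts for smoothing bias.

Miyazaki and Im (2026), cited below as MI, obtained such tubes by extending the robust bias correction of Calonico et al. (2018) to manifolds. Their Theorem 4.5 gives asymptotically exact coverage, without a rate, in two regimes. In regime (C), the mean is unique, its Hessian is positive definite, and the responses lie in a compact set disjoint from its cut locus. In regime (H), the response manifold is Hadamard, and the distance and two derivatives of the logarithm map satisfy moment conditions. Chang et al. (2026) give tubes for the related problem of tangent vector field regression.

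Both regimes exclude every law with full support on a compact manifold, including all von Mises–Fisher laws. Mass near the cut locus can add a term to the population Hessian that the empirical Hessian misses (Hotz and Huckemann, 2015; Hotz et al., 2024). The Hessian can also degenerate, which makes the mean smeary (Eltzner and Huckemann, 2019). For means without predictors, these effects are studied further by Nakabayashi (2026), Pal (2026), and Qiu et al. (2026).

Test inversion, in the tradition of Anderson and Rubin (1949), avoids estimating a Hessian. Kurisu and Otsu (2026) invert empirical likelihood tests on manifolds and treat regression pointwise under undersmoothing. Miyazaki (2026) inverts pairwise risk comparisons to cover the mean set of one distribution under a Donsker condition. That paper also proves Wald equivalence in regular cases and adaptation to the growth of the risk. Neither paper gives simultaneous inference over a predictor region.

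We give a tube that strengthens the coverage theorem of MI in four ways.

1. **Geometry.** It is valid on every complete response manifold, with no restriction on the support. Means may be smeary, nonunique, or discontinuous in the predictor (Theorem 4.1).
2. **Accuracy.** Its coverage error has an explicit bound, uniform over distributions. Under polynomial growth of any order, the error is polynomially small in $n$ (Corollary 4.2).
3. **Moments.** At the bandwidth $n^{-1/(p+4)}$ in predictor dimension $p$, regime (H) needs more than $(p+4)/2$ moments of a geometric envelope. We need $2+\epsilon$ moments of the distance.
4. **Bandwidths.** Exactness persists for data-dependent, location-dependent bandwidths (Corollary 4.5).

Under the assumptions of MI, our tube is exact and is first-order equivalent to an RRBC Wald tube (Corollary 4.4). A change of procedure is necessary, because RRBC itself can have coverage tending to zero on the circle (Proposition 5.1).

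The main tool is an $L^1$ modulus of continuity for the score at a Fréchet mean that needs no density (Lemma C.2). It combines semiconcavity of the squared distance with minimality of the mean. Lytchak and Huckemann (2025) used these two ingredients to show that the cut locus of a mean has probability zero.

Section 2 gives the setting, Section 3 the procedure, and Section 4 the theory. Section 5 contains examples and Section 6 a discussion. Proofs are in the Supplementary Material.

## 2 Problem Setting and Local Polynomial Weights

### 2.1 Problem setting

Let $\mathcal X$ and $\mathcal Y$ be complete connected smooth Riemannian manifolds, of dimensions $p$ and $q$. We write $d$ for either distance. We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$. Fix a version of the conditional law of $Y$ given $X=z$, with expectation $\mathbb E_z$. Put
$$\ell(\omega,y)=\tfrac12d^2(\omega,y),\qquad F(\omega;z)=\mathbb E_z\ell(\omega,Y),\qquad M(z)=\operatorname*{argmin}_{\omega\in\mathcal Y}F(\omega;z).$$
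Let $\mathcal X_0\subset\mathcal X$ be compact. The aim is to cover $M(x)$ for all $x$ in a nonempty deterministic Borel set $\mathcal G_n\subseteq\mathcal X_0$.

### 2.2 Geometric notation

Fix $o\in\mathcal Y$ and put $D(y)=1+d(o,y)$. Let $\operatorname{Log}_\omega y$ be a Borel choice of a shortest vector $v$ with $\operatorname{Exp}_\omega v=y$. The symbol $\Pi$ denotes parallel transport between nearby points along the minimizing geodesic, and $v^{\otimes2}=\langle v,\cdot\rangle v$.

### 2.3 Local polynomial weights

Let $K_1,K_2$ be kernels and $h,b$ bandwidths, and put $N=nh^p$. Given numbers $g=(g_1,\dots,g_n)$, consider least squares fits of $g_i$ by polynomials in $\operatorname{Log}_xX_i$. We define weights $w_i(x)$ by either of two rules.

- **Local polynomial of degree $k$.** The sum $\sum_iw_i(x)g_i$ is the intercept of the degree-$k$ fit with kernel weights $K_1(d(x,X_i)/h)$.
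- **Bias-corrected local linear ($k=2$).** Fit a quadratic with kernel weights $K_2(d(x,X_i)/b)$, and subtract its homogeneous quadratic part from $g$. Then $\sum_iw_i(x)g_i$ is the local linear intercept of the remainder, computed with $K_1$ and $h$.

The second rule gives the weights underlying RRBC. Both rules return the value at $0$ of every polynomial of degree at most $k$.

## 3 Bias-Corrected Score Inversion and Intrinsic Inference

### 3.1 Smoothed score

The logarithm map is discontinuous at the cut locus. We replace it by a spherical difference quotient at scale $\delta=1/n$, a device from derivative-free optimization (Flaxman et al., 2005). Let $\sigma_\omega$ be the uniform probability on the unit sphere of $T_\omega\mathcal Y$, and define
$$\mathsf Sg(\omega)=-\frac q\delta\int g(\operatorname{Exp}_\omega\delta e)\,e\,\sigma_\omega(de),\qquad \psi(\omega,y)=\mathsf S\{\ell(\cdot,y)\}(\omega).$$
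In Euclidean space, $\psi(\omega,y)=y-\omega$.

Let $r\in(2,\infty]$ be the assumed number of moments. If $r<\infty$, put $\widetilde Y_i=Y_i$ when $D(Y_i)\le N^{1/r}$, and $\widetilde Y_i=o$ otherwise. If $r=\infty$, as on any compact manifold, put $\widetilde Y_i=Y_i$. Define
$$\widehat S(x,\omega)=\sum_iw_i(x)\psi(\omega,\widetilde Y_i),\qquad \widehat V(x,\omega)=\sum_iw_i(x)^2\psi(\omega,\widetilde Y_i)^{\otimes2}.$$
The score statistic is $T(x,\omega)=\|\widehat V(x,\omega)^{-1/2}\widehat S(x,\omega)\|$, with the Moore–Penrose inverse if needed.

### 3.2 Candidate means

The score also vanishes at critical points that are not means. We screen candidates by pairwise risk comparisons, as in Miyazaki (2026). Put $\widehat Q(\omega;x)=\sum_iw_i(x)\ell(\omega,\widetilde Y_i)$ and $\tau=\lambda\sqrt{\log n/N}$, and let
$$\widehat M(x)=\bigl\{\omega:\ \widehat Q(\omega;x)-\widehat Q(\omega';x)\le\tau\{d(\omega,\omega')+\delta\}\text{ for all }\omega'\in\mathcal Y\bigr\}.$$
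The factor $\lambda$ must exceed a model constant. Our *default* is the slowly diverging choice $\lambda=\log\log(e^e+N^{1-2/r}/\log^5n)$.

### 3.3 Simultaneous confidence tubes

Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the data. Put
$$\widehat T^*=\sup_{x\in\mathcal G_n}\ \sup_{\omega\in\widehat M(x)}\Bigl\|\widehat V(x,\omega)^{-1/2}\sum_i\xi_iw_i(x)\psi(\omega,\widetilde Y_i)\Bigr\|.$$
Calibration over an estimated superset of the relevant indices follows Chernozhukov et al. (2013). Let $\widehat c$ be the $\lceil(B+1)(1-\alpha)\rceil$-th smallest of $B$ draws of $\widehat T^*$, with $\widehat c=\infty$ if this rank is $B+1$. The tube is
$$\widehat{\mathcal C}(x)=\{\omega\in\widehat M(x):T(x,\omega)\le\widehat c\},\qquad x\in\mathcal G_n.$$
If the weights are undefined somewhere on $\mathcal G_n$, set $\widehat{\mathcal C}\equiv\mathcal Y$.

## 4 Asymptotic Theory

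### 4.1 Conditions

Fix $L\ge1$, and fix $\eta_0>0$ smaller than the injectivity radius on $\mathcal X_0$. Let $\mathcal O$ be the open $\eta_0$-neighborhood of $\mathcal X_0$.

**Assumption 1.** On $\mathcal O$, the predictor has a volume density with values in $[1/L,L]$. The kernels are nonnegative and compactly supported, with bounded variation and positive integral. Moreover, $1/L\le b/h\le L$.

**Assumption 2.** Let $\beta\ge1$, $k=\lceil\beta\rceil-1$ and $r\in(2,\infty]$.

(i) For $z\in\mathcal O$, the $L^r$ norm of $D(Y)$ given $X=z$ is at most $L$.

(ii) For each $R$ there is $L_R$ such that, for $x\in\mathcal X_0$ and $\omega,\omega'$ within distance $R$ of $o$, the function
$$v\mapsto F(\omega;\operatorname{Exp}_xv)-F(\omega';\operatorname{Exp}_xv),\qquad\|v\|<\eta_0,$$
has $C^{k,\beta-k}$ norm at most $L_R\,d(\omega,\omega')$.

(iii) $\operatorname{Cov}(\operatorname{Log}_mY\mid X=z)\succeq L^{-1}I$ whenever $x\in\mathcal X_0$, $m\in M(x)$ and $d(z,x)<\eta_0$.

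**Remark 4.1 (Densities).** Assume (i). Suppose that, near $\overline{\mathcal O}$, the responses have volume densities $f(y\mid z)$ whose $C^{k,\beta-k}$ norms in $z$ are at most $e(y)$, with $\int De<\infty$. Then (ii) and (iii) hold on any $\mathcal Y$, for suitable constants.

Part (ii) follows from $|\ell(\omega,y)-\ell(\omega',y)|\le C_RD(y)d(\omega,\omega')$. For (iii), suppose that a unit projection of $\operatorname{Log}_mY$ has variance at most $s^2/4$. With probability at least $1/2$, $Y$ then lies in the image under $\operatorname{Exp}_m$ of a slab of width $2s$ in a ball of fixed radius. This set has volume $O(s)$. The densities form a compact subset of $L^1$, so $s$ is bounded below.

### 4.2 Simultaneous inference

Define
$$\Delta_n=\Bigl(\frac{\log^5n}{N^{1-2/r}}\Bigr)^{1/4}+\sqrt{N\log n}\,h^\beta+h\log n,\qquad\theta=\frac{r-2}{2r-2},$$
with $\theta=1/2$ for $r=\infty$. The population near-minimizers, and their distance from the true means, are
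$$M^+(x)=\bigl\{\omega:F(\omega;x)-\min F(\cdot;x)\le2\tau\{d(\omega,M(x))+\delta\}\bigr\},$$
$$\rho_n=\sup_{x\in\mathcal G_n,\ \omega\in M^+(x)}\ \ \inf_{x'\in\mathcal G_n,\ m\in M(x')}\bigl\{d(x,x')/h+d(\omega,m)\bigr\}.$$

**Theorem 4.1.** *Under Assumptions 1 and 2, there are constants $\lambda_0$ and $C$ with the following property. If $n\ge3$, $\lambda\ge\lambda_0$ and $\tau\le1$, then for all $\alpha\in(0,1)$ and $B\ge1$,*
$$-C\Delta_n\ \le\ \mathbb P\bigl(M(x)\subseteq\widehat{\mathcal C}(x)\text{ for all }x\in\mathcal G_n\bigr)-(1-\alpha)\ \le\ C\Delta_n+C(\rho_n+h)^\theta\log n+\frac1{B+1}.$$
*The constants depend only on the manifolds, $o$, $\mathcal X_0$, the kernels, and the constants in the assumptions.*

Thus undercoverage is controlled whatever the shape of $F$. A sufficient condition for exactness is that, for some $\kappa\ge2$ and $c_0>0$,
$$F(\omega;x)-\min F(\cdot;x)\ge c_0\min\{1,d(\omega,M(x))\}^\kappa,\qquad x\in\mathcal X_0,\ \omega\in\mathcal Y.\tag{4.1}$$
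The procedure uses neither $\kappa$ nor $c_0$.

**Corollary 4.2.** *Add (4.1) to the conditions of Theorem 4.1, and let constants depend also on $\kappa$ and $c_0$. Then $\rho_n\le C\tau^{1/(\kappa-1)}$, and with probability at least $1-C\Delta_n$,*
$$\sup_{x\in\mathcal G_n}\ \sup_{\omega\in\widehat{\mathcal C}(x)}d(\omega,M(x))\le C\tau^{1/(\kappa-1)}.$$
*In particular, let $h\asymp n^{-a}$ with $1/(p+2\beta)<a<1/p$, let $B\ge n$, and use the default $\lambda$. Then the coverage is $1-\alpha+O(n^{-c})$ for some $c>0$, uniformly in $\alpha$, $\mathcal G_n$ and the distribution.*

For $\beta>2$, this range contains $h\asymp n^{-1/(p+4)}$, the order that minimizes the mean squared error of the local linear estimator in regular models.

### 4.3 Equivalence with Wald tubes

Suppose that $M(x)=\{m(x)\}$ and that, for self-adjoint operators $A(x)$,
$$F(\operatorname{Exp}_{m(x)}v;x)=F(m(x);x)+\tfrac12\langle A(x)v,v\rangle+o(\|v\|^2)\quad\text{uniformly on }\mathcal X_0.\tag{4.2}$$
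Here $A(x)$ includes any contribution of the cut locus. The oracle linear estimator and its sandwich covariance are
$$\widehat v(x)=A(x)^{-1}\widehat S(x,m(x)),\qquad\widehat\Xi(x)=A(x)^{-1}\widehat V(x,m(x))A(x)^{-1}.$$
They define the oracle Wald set $\mathcal E(x;c)=\operatorname{Exp}_{m(x)}\{v:\|\widehat\Xi(x)^{-1/2}(v-\widehat v(x))\|\le c\}$.

**Theorem 4.3.** *Suppose that Assumptions 1 and 2, (4.1) with $\kappa=2$, and (4.2) hold. Let $\Delta_n\to0$, $\lambda\to\infty$, $\tau^\theta\log n\to0$ and $B\to\infty$. For fixed $\alpha,\vartheta\in(0,1)$, with probability tending to one,*
$$\mathcal E(x;(1-\vartheta)\widehat c)\subseteq\widehat{\mathcal C}(x)\subseteq\mathcal E(x;(1+\vartheta)\widehat c)\qquad\text{for all }x\in\mathcal G_n.$$

**Corollary 4.4.** *Suppose that the uniform RRBC regime of MI (their Assumption 5) holds, in case (C) or (H). Use the bias-corrected weights, the default $\lambda$, and $B\to\infty$. Take $r=\infty$ in case (C), and take $r$ to be their moment order $2r_0$ in case (H).*

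*Then the coverage tends to $1-\alpha$ uniformly in $\alpha$, and Theorem 4.3 applies. Its conclusion also holds when $\mathcal E(x;c)$ is replaced by the RRBC Wald set with leave-one-out covariance and critical value $c^2$.*

### 4.4 Data-dependent bandwidths

**Corollary 4.5.** *Suppose that Assumptions 1 and 2 and (4.1) hold, with $\Delta_n\to0$, $\lambda\to\infty$, $\tau^{\theta/(\kappa-1)}\log n\to0$ and $B\to\infty$. Compute the weights at $x$ with a measurable, data-dependent bandwidth pair $\widehat{\mathbf h}(x)\in[h/L,Lh]^2$. Assume that*
$$\sup_{x\in\mathcal G_n}\|\widehat{\mathbf h}(x)-\mathbf h_n(x)\|=o_p(h/\log^2n)$$
*for deterministic Borel maps $\mathbf h_n$ into the same square. Then the coverage tends to $1-\alpha$ uniformly in $\alpha$.*

## 5 Examples on the Circle

Let $\mathcal Y=\mathbb R/2\pi\mathbb Z$. For a continuous density $f$, the Fréchet function satisfies $F''(\omega)=1-2\pi f(\omega+\pi)$ (Hotz and Huckemann, 2015). Hence any $C^2$ function $g$ with $g''<1$ is, up to an additive constant, the Fréchet function of the density $\{1-g''(y+\pi)\}/2\pi$. We specify conditional laws through $g$. Assumption 2 holds in each example by Remark 4.1.

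### 5.1 Failure of RRBC

**Proposition 5.1.** *Let $X$ be uniform on $[-1,1]$, let $g(\omega;z)=-\frac12\cos(\omega-z^2)$, and let $\mathcal G_n=\mathcal X_0=\{0\}$. Use uniform kernels on $[0,1]$, $h=b=n^{-1/6}$, and $B\to\infty$. For fixed $\alpha$, the coverage of the RRBC set with exact leave-one-out covariance tends to $0$. The coverage of $\widehat{\mathcal C}$ tends to $1-\alpha$.*

Here the density is analytic and positive, the mean is unique, and the Hessian equals $1/2$. The bandwidths satisfy Assumption 5 of MI. Only the support condition in regime (C) fails.

### 5.2 A mean that jumps

Let $X$ be uniform on $[-2,2]$, let $\mathcal G_n=[-1,1]$, and let $g(\omega;z)=-(\cos2\omega+z\cos\omega)/8$. The mean is $0$ for $z>0$ and $\pi$ for $z<0$, and both points are means at $z=0$.

For $x\ge0$, the excess $F-\min F$ is at least $c\omega^2$ when $|\omega|\le\pi/2$. Elsewhere it is at least $c\{x+d(\omega,\pi)^2\}$. The case $x\le0$ is symmetric. Hence $\rho_n\le C(\tau/h+\tau^{1/2})$. With $\beta=3$, $h\asymp n^{-1/5}$, $B\ge n$ and the default $\lambda$, Theorem 4.1 gives coverage $1-\alpha+O(n^{-c})$ across the jump.

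### 5.3 Optimality of the radius

With $h=(n\log^2n)^{-1/(2\beta+p)}$ we have $\Delta_n\to0$. For the default $\lambda$, the radius in Corollary 4.2 is then $n^{-\beta/\{(2\beta+p)(\kappa-1)\}}$ up to logarithmic factors. The exponent cannot be improved.

**Proposition 5.2.** *Fix $\beta\ge1$, $\kappa\ge2$ and $\alpha<1/2$, and let $X$ be uniform on $[-1,1]^p$ with $\mathcal X_0=\{0\}$. There are constants in Assumption 2 and (4.1), and $c>0$, such that the following holds for large $n$. Suppose that a set contains $M(0)$ with probability at least $1-\alpha$ under every law in this class. Then, under some law in the class, its diameter is at least $cn^{-\beta/\{(2\beta+p)(\kappa-1)\}}$ with probability at least $1/2-\alpha$.*

## 6 Discussion

The geometry of the response space determines how an error in the score moves the mean. A Wald tube has to estimate this relation, whereas a score tube does not.

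Several limits remain. If $\rho_n$ decreases too slowly, we prove validity but not exactness. We do not claim that the coverage error rate is optimal. Assumption 2(iii) excludes the singular score covariances that MI treat in their supplement. Finally, the tube requires optimization over candidate means, and we have not studied its numerical performance.

# Supplementary Material

## A Notation and conventions

The constants $c,C$ depend only on the quantities listed in Theorem 4.1 and may change between lines. *With high probability* means with probability at least $1-C/n$. All suprema are of jointly Borel functions over Borel sets, so they are measurable after completion.

Theorem 4.1 is trivial unless $\Delta_n$ is below a small constant, which we assume. Put $\varepsilon=N^{1/r-1/2}$. Then $\varepsilon\log^{5/2}n\le\Delta_n^2$, the ratio $N/\log^5n$ is large, $h$ is small, $\delta\le h$, and $\delta\le\varepsilon/\sqrt N\le\varepsilon^2$.

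For $z\in\mathcal O$, Assumption 2(i) gives $D(\widetilde Y)\le CN^{1/r}$ almost surely, and
$$\mathbb E_z\bigl[D(Y)^j\mathbf 1\{\widetilde Y\ne Y\}\bigr]\le CN^{j/r-1},\qquad j=1,2.\tag{A.1}$$
The right side equals $C\varepsilon/\sqrt N$ for $j=1$ and $C\varepsilon^2$ for $j=2$.

We use three published inequalities. Let $Z$ be a centered Gaussian vector in $\mathbb R^J$ with unit variances, where $2\le J\le n^C$. Write $d_K$ for Kolmogorov distance.

**(G1)** Let $Z_1,\dots,Z_n$ be independent centered vectors with coordinates bounded by $\Lambda$, whose sum has the covariance of $Z$. Then the maximal coordinates of $\sum_iZ_i$ and $Z$ are within $C(\Lambda^2\log^5n)^{1/4}$ in $d_K$ (Chernozhukov et al., 2022, Theorem 2.1).

**(G2)** Let $Z'$ be centered Gaussian, with covariance entries within $\gamma$ of those of $Z$. Then the maximal coordinates of $Z'$ and $Z$ are within $C\gamma^{1/2}\log n$ in $d_K$ (Chernozhukov et al., 2022, Proposition 2.1).

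**(G3)** The maximal coordinate of $Z$ lies in any interval of length $s$ with probability at most $Cs\sqrt{\log n}$ (Chernozhukov et al., 2014, Theorem 2.1).

## B Localization and consistency

### B.1 Design and weights

To cover Corollary 4.5, we index the weights by $\chi=(x,h_1,h_2)\in\mathcal X_0\times[h/L,Lh]^2$, where $(h_1,h_2)$ replaces $(h,b)$. Put
$$|\chi-\chi'|=\{d(x,x')+|h_1-h_1'|+|h_2-h_2'|\}/h.$$

**Lemma B.1.** *Fix $\eta\in[1/n,1]$. With high probability, the following hold.*

(i) *All weights are defined. For each $\chi$, at most $CN$ are nonzero, and $|w_i(\chi)|\le CN^{-1}\mathbf 1\{d(X_i,x)\le Ch\}$.*

(ii) *If $|\chi-\chi'|\le\eta$, then $\sum_i|w_i(\chi)-w_i(\chi')|\le C(\eta+\log n/N)$.*

(iii) *The index set splits into at most $n^C$ parts, on each of which $\sum_i|w_i(\chi)-w_i(\chi')|\le n^{-4}$.*

*Proof.* The weights do not depend on a choice of frame. We work in finitely many smooth orthonormal frames, chosen so that each ball of radius $2h$ centered in $\mathcal X_0$ lies in the domain of one.

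Let $\phi_i(\chi)$ be the vector with entries $K_j(d(x,X_i)/h_j)(\operatorname{Log}_xX_i/h)^\nu$, for $j=1,2$ and multi-indices $|\nu|\le2k$. Put $\bar\phi=N^{-1}\sum_i\phi_i$. The normal equations give $w_i=N^{-1}\langle\Psi(\bar\phi),\phi_i\rangle$ for a fixed rational map $\Psi$. This map is bounded and Lipschitz wherever $\bar\phi$ is bounded and the Gram matrices of the fits, whose entries are coordinates of $\bar\phi$, are bounded below.

For $s\in(0,1]$, take an $s$-net of the index set with at most $Cns^{-p-2}$ points. On the ball of radius $2s$ about a net point $(x^0,h_1^0,h_2^0)$, the oscillation of $\phi_i$ is at most $e(X_i)$, where
$$e(z)=C\,\mathbf 1\{d(z,x^0)\le Ch\}\Bigl[s+\sum_j\{V_j(t_j+Cs)-V_j(t_j-Cs)\}\Bigr].$$
Here $t_j=d(z,x^0)/h_j^0$, and $V_j(t)$ is the variation of $K_j$ on $[0,t]$, taken to be zero for $t<0$.

On the relevant range, $d(X,x^0)/h_j^0$ has density at most $Ch^p$. Also $\int\{V_j(t+Cs)-V_j(t-Cs)\}\,dt\le Cs$. Hence $0\le e\le C$ and $\mathbb Ee(X)\le Ch^ps$. For any fixed $s\ge1/n$, Bernstein's inequality and a union bound give, with high probability and at every net point,
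$$N^{-1}\sum_ie(X_i)\le C(s+\log n/N).\tag{B.1}$$

The expected Gram matrices are bounded below, because the density is bounded below and a nonzero polynomial vanishes only on a null set. Take $s$ to be a small constant. At the net points, Bernstein's inequality shows that $\bar\phi$ is within $C\sqrt{\log n/N}$ of its mean, and that at most $CN$ predictors lie within distance $Ch$. With (B.1), this bounds $\bar\phi$ above and the Gram matrices below for every $\chi$. We obtain (i), together with
$$\sum_i|w_i(\chi)-w_i(\chi')|\le CN^{-1}\sum_i\|\phi_i(\chi)-\phi_i(\chi')\|.$$
Taking $s=\eta$ in (B.1) proves (ii).

For (iii) we adapt a device from the proof of Proposition E.4 of MI. Take $s=n^{-14}$, and call $i$ exceptional for a ball if $e(X_i)>n^{-7}$. By Markov's inequality, a given ball has $J$ or more exceptional indices with probability at most $(Cn^{-6})^J$. For a large constant $J$, with high probability no ball has that many. Split each ball according to the values of its exceptional $\phi_i$, to precision $n^{-7}$. This gives at most $n^C$ parts, on each of which $\sum_i\|\phi_i(\chi)-\phi_i(\chi')\|\le Cn^{-6}$. ∎

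Through Section D, we condition on a design satisfying Lemma B.1. The responses remain independent. Since $\sum_iw_i=1$, part (i) and the Cauchy–Schwarz inequality give
$$\sum_i|w_i|\le C,\qquad c\le N\sum_iw_i^2\le C.\tag{B.2}$$

Consider arrays $f=(f_1(Y_1),\dots,f_n(Y_n))$. Call a class of arrays *tame* if it is covered by $n^C$ sets of diameter at most $Cn^{-2}$ in the norm $\sum_i\|f_i\|_\infty$. Differences and coordinatewise products of uniformly bounded tame classes are tame.

Suppose that a tame class satisfies $\|f_i\|_\infty\le\Lambda$. Bernstein's inequality at one member of each covering set gives, with high probability and for every member $f$,
$$\Bigl|\sum_i(f_i-\mathbb Ef_i)\Bigr|\le C\Bigl\{\Bigl(\log n\sum_i\mathbb Ef_i^2\Bigr)^{1/2}+\Lambda\log n+\frac1n\Bigr\}.\tag{B.3}$$

### B.2 The candidate sets

The arrays $|w_i(\chi)|D(\widetilde Y_i)$ form a tame class. By (B.3), with high probability $\sum_i|w_i|D(\widetilde Y_i)\le S_0$ for all $\chi$, where $S_0\ge L$ is a constant. The triangle inequality gives
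$$|\ell(\omega,y)-\ell(o,y)-\tfrac12d(o,\omega)^2|\le d(o,\omega)\,d(o,y).$$
So both $G=\widehat Q(\cdot;x)$ and $G=F(\cdot;x)$ satisfy
$$|G(\omega)-G(o)-\tfrac12d(o,\omega)^2|\le S_0\,d(o,\omega).\tag{B.4}$$

Put $R_0=2S_0+4$, and let $\mathcal K$ be the closed ball of radius $3R_0$ about $o$. It is compact because $\mathcal Y$ is complete. For $\tau\le1$, (B.4) has three consequences:

- $M(x)$ lies within distance $2S_0$ of $o$, and $\widehat M(x)$ lies within distance $R_0$.
- $M^+(x)\subseteq\mathcal K$.
- If $d(o,\omega)\le R_0$ and $\omega'\notin\mathcal K$, then $\widehat Q(\omega;x)\le\widehat Q(\omega';x)$.

For $\omega,\omega'$ within distance $1$ of $\mathcal K$, we have $|\ell(\omega,y)-\ell(\omega',y)|\le CD(y)d(\omega,\omega')$. Taylor's formula, polynomial reproduction, Assumption 2(ii) and (A.1) give
$$\bigl|\mathbb E\{\widehat Q(\omega;x)-\widehat Q(\omega';x)\}-\{F(\omega;x)-F(\omega';x)\}\bigr|\le C(h^\beta+\varepsilon/\sqrt N)\,d(\omega,\omega').\tag{B.5}$$

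**Lemma B.2.** *There is $\lambda_0\ge1$ such that, with high probability, for all $\chi$ and all $\omega,\omega'\in\mathcal K$,*
$$\bigl|\widehat Q(\omega;x)-\widehat Q(\omega';x)-F(\omega;x)+F(\omega';x)\bigr|\le\lambda_0\sqrt{\log n/N}\,\{d(\omega,\omega')+\delta\}.\tag{B.6}$$
*If $\lambda\ge\lambda_0$ and $\tau\le1$, then with high probability $M(x)\subseteq\widehat M(x)\subseteq M^+(x)$ for all $\chi$.*

*Proof.* The quotient $\{\ell(\omega,y)-\ell(\omega',y)\}/\{d(\omega,\omega')+\delta\}$ is bounded by $CD(y)$. It is Lipschitz in $(\omega,\omega')$ with constant $CnD(y)$. Evaluate it at $\widetilde Y_i$ and multiply by $\sqrt Nw_i(\chi)$.

Since $N^{1/2+1/r}\le n$, Lemma B.1(iii) and an $n^{-5}$-net of $\mathcal K^2$ show that these arrays form a tame class. They satisfy $\Lambda\le C\varepsilon$ and $\sum_i\mathbb Ef_i^2\le C$. Now (B.3) and (B.5) give (B.6).

The first inclusion follows from (B.6) and the third consequence of (B.4). For the second, apply (B.6) with $\omega'$ a point of $M(x)$ nearest to $\omega$. ∎

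## C Local expansions of the score

### C.1 Geometric results

Part (i) of the next lemma is a known semiconcavity bound; see Lytchak and Huckemann (2025, Lemma 3.1).

**Lemma C.1.** *There are $s_0,C_0>0$ such that the following hold for $m\in\mathcal K$ and $y\in\mathcal Y$.*

(i) *The function*
$$g_y(v)=C_0D(y)\|v\|^2+\ell(m,y)-\langle\operatorname{Log}_my,v\rangle-\ell(\operatorname{Exp}_mv,y)$$
*is nonnegative and convex on $\|v\|<s_0$.*

(ii) *On $\mathcal K$, $\|\psi(\cdot,y)\|\le CD(y)$. In smooth local frames, $\psi(\cdot,y)$ is Lipschitz with constant $CnD(y)$.*

(iii) *Let $\omega=\operatorname{Exp}_mv$ with $\|v\|+2\delta<s_0$, and let $u_0\in T_m\mathcal Y$. If $v'\mapsto g(\operatorname{Exp}_mv')+\langle u_0,v'\rangle$ is $\Lambda$-Lipschitz on $\|v'-v\|\le2\delta$, then*
$$\|\mathsf Sg(\omega)-\Pi u_0\|\le C\{\Lambda+(\|v\|+\delta)\|u_0\|\}.$$

*Proof.* (i) Choose $\iota\in(0,1)$ such that $2\iota$ is below the injectivity radius within distance $2$ of $\mathcal K$. For $\omega$ within distance $1$ of $\mathcal K$ and $\|v\|\le\iota/2$, we claim that
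$$\ell(\operatorname{Exp}_\omega v,y)\le\ell(\omega,y)-\langle\operatorname{Log}_\omega y,v\rangle+CD(y)\|v\|^2.\tag{C.1}$$
If $d(\omega,y)\le\iota$, this is Taylor's formula. Otherwise, let $y'$ be the point at distance $\iota$ from $\omega$ on the chosen geodesic to $y$. Taylor's formula for $d(\cdot,y')$ gives
$$d(\operatorname{Exp}_\omega v,y)\le d(\operatorname{Exp}_\omega v,y')+d(\omega,y)-\iota\le d(\omega,y)-\frac{\langle\operatorname{Log}_\omega y,v\rangle}{d(\omega,y)}+C\|v\|^2.$$
Squaring gives (C.1).

Taking $\omega=m$ proves nonnegativity. Changes between nearby normal charts have bounded second derivatives, and $\|\operatorname{Log}_\omega y\|\le CD(y)$. So for large $C_0$ and small $s_0$, (C.1) gives an affine minorant of $g_y$ that touches it at any prescribed point. Thus $g_y$ is convex.

(ii) Since $\int e\,d\sigma_\omega=0$, we may subtract $\ell(\omega,y)$ inside the integral defining $\psi$. Both bounds then follow from the Lipschitz constant $CD(y)$ of $\ell(\cdot,y)$.

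(iii) Smoothness near the diagonal gives $\operatorname{Log}_m\operatorname{Exp}_\omega(\delta e)=v+\delta\,\Pi e+O(\delta(\|v\|+\delta))$. For small $s_0$, this point is within $2\delta$ of $v$. Therefore
$$g(\operatorname{Exp}_\omega\delta e)-g(\omega)=-\delta\langle\Pi u_0,e\rangle+\delta\,O\{\Lambda+(\|v\|+\delta)\|u_0\|\}.$$
Integrate, using $q\int e^{\otimes2}d\sigma_\omega=I$. ∎

The next lemma takes the place of any assumption on the cut locus.

**Lemma C.2.** *There is $s_1>0$ such that the following holds. Let $x\in\mathcal X_0$, $m\in M(x)$, $d(z,x)<\eta_0$, $\delta\le s\le s_1$ and $d(\omega,m)\le s$. Put $\Gamma=\|\psi(\omega,Y)-\Pi\operatorname{Log}_mY\|$. Then*
$$\mathbb E_z\Gamma\le C\{s+d(z,x)\},\qquad(\mathbb E_z\Gamma^2)^{1/2}\le C\{s+d(z,x)\}^\theta.$$
*Moreover, $0\le F(\operatorname{Exp}_mv;x)-F(m;x)\le C\|v\|^2$ for $\|v\|<s_0$, and $\|\mathbb E_x\psi(m,Y)\|\le C\delta$.*

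*Proof.* Let $e_1,\dots,e_q$ be an orthonormal basis of $T_m\mathcal Y$. Put $t=4\sqrt q\,s$ and $m_j^\pm=\operatorname{Exp}_m(\pm te_j)$. The linear terms cancel in
$$G(y):=\sum_{j,\pm}g_y(\pm te_j)=2qC_0D(y)t^2-\sum_{j,\pm}\{\ell(m_j^\pm,y)-\ell(m,y)\}.$$
The convex hull of the points $\pm te_j$ contains the ball of radius $4s$. So $0\le g_y\le G(y)$ on that ball. By convexity, $g_y$ is Lipschitz with constant $G(y)/s$ on the ball of radius $3s$. Lemma C.1(iii) with $u_0=\operatorname{Log}_my$ gives
$$\Gamma\le C\{sD(Y)+G(Y)/s\}.$$

Since $m$ minimizes $F(\cdot;x)$, we have $F(m_j^\pm;x)-F(m;x)\ge0$. Assumption 2(ii) then gives $F(m_j^\pm;z)-F(m;z)\ge-Cs\,d(z,x)$. Hence $\mathbb E_zG(Y)\le Cs^2+Cs\,d(z,x)$, which proves the first bound. The second follows from $\|\Gamma\|_2\le\|\Gamma\|_1^\theta\|\Gamma\|_r^{1-\theta}$ and $\Gamma\le CD(Y)$.

Finally, integrating $g_y\ge0$ gives
$$0\le F(\operatorname{Exp}_mv;x)-F(m;x)\le-\langle\mathbb E_x\operatorname{Log}_mY,v\rangle+C\|v\|^2.$$
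This forces $\mathbb E_x\operatorname{Log}_mY=0$. The last two claims follow, because $\mathbb E_x\psi(m,Y)=\mathsf S\{F(\cdot;x)\}(m)$. ∎

### C.2 Moments and increments

Let $t=(\chi,\omega,u)$, where $\omega\in\mathcal K$ and $u$ is a unit vector in $T_\omega\mathcal Y$. Define $a(t)\in\mathbb R^n$ by
$$a_i(t)=\sqrt N\,w_i(\chi)\langle\psi(\omega,\widetilde Y_i),u\rangle.$$
By Lemmas B.1(iii) and C.1(ii), these arrays form a tame class, exactly as in Lemma B.2. They satisfy $|a_i|\le C\varepsilon$ and $\sum_i\mathbb Ea_i^2\le C$. With the convention $0/0=0$,
$$T(x,\omega)=\sup_u\sum_ia_i(t)/\|a(t)\|.$$
The norm in the definition of $\widehat T^*$ similarly equals $\sup_u\langle\xi,a(t)\rangle/\|a(t)\|$.

Integrating (B.5) over the pairs $(\operatorname{Exp}_\omega\delta e,\omega)$ gives
$$\sum_i\mathbb Ea_i(t)=\sqrt N\,\langle\mathsf S\{F(\cdot;x)\}(\omega),u\rangle+O(\sqrt Nh^\beta+\varepsilon).\tag{C.2}$$

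Let $\mathcal T$ be the set of indices with $\omega\in M(x)$. Put $\Sigma(t,t')=\sum_i\operatorname{Cov}(a_i(t),a_i(t'))$.

**Lemma C.3.** (i) *For $t\in\mathcal T$, we have $c\le\Sigma(t,t)\le C$ and $|\sum_i\mathbb Ea_i(t)|\le C(\sqrt Nh^\beta+\varepsilon)$.*

(ii) *With high probability, for all $t,t'\in\mathcal T$,*
$$\Bigl|\sum_i\{a_i(t)-\mathbb Ea_i(t)\}\Bigr|\le C\sqrt{\log n},\qquad|\langle a(t),a(t')\rangle-\Sigma(t,t')|\le C(\varepsilon\sqrt{\log n}+h^2).$$

(iii) *Let $\eta$ be as in Lemma B.1, fix $s\in[\delta,s_1]$, and put $\zeta=\eta^{1/2}+(s+h)^\theta+\varepsilon\sqrt{\log n}$. Consider pairs $t'=(\chi',m,u')\in\mathcal T$ and $t=(\chi,\omega,\Pi u')$ with $|\chi-\chi'|\le\eta$ and $d(\omega,m)\le s$. With high probability, for all such pairs, $f=a(t)-a(t')$ satisfies*
$$\|f\|\le C\zeta,\qquad\Bigl|\sum_i(f_i-\mathbb Ef_i)\Bigr|\le C\zeta\sqrt{\log n}.$$

*Proof.* (i) If $w_i\ne0$, Lemma C.2 and (A.1) show that $\psi(\omega,\widetilde Y_i)$ is within $C(h^\theta+\varepsilon)$ of $\operatorname{Log}_\omega Y_i$ in $L^2$. Assumption 2(iii) and (B.2) give the variance bounds. The bound on the mean follows from (C.2) and the last claim of Lemma C.2.

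(ii) The first bound is (B.3). The products $a_i(t)a_i(t')$ are bounded by $C\varepsilon^2$, and their second moments sum to at most $C\varepsilon^2$. By (B.3), their sum is within $C\varepsilon\sqrt{\log n}$ of its mean.

If $w_i\ne0$, then Lemma C.2, Assumption 2(ii) and (A.1) give $\|\mathbb E\psi(\omega,\widetilde Y_i)\|\le C(h+\varepsilon)$. Hence $|\sum_i\mathbb Ea_i(t)\,\mathbb Ea_i(t')|\le C(h^2+\varepsilon^2)$, which proves the second bound.

(iii) Change the weights first and the score second. Lemma B.1(i) and (ii) bound the first change. Lemma C.2, applied at $\omega$ and at $m$, and (A.1) bound the second. Thus
$$\sum_i\mathbb Ef_i^2\le C(\eta+\log n/N)+C\{(s+h)^{2\theta}+\varepsilon^2\}\le C\zeta^2.$$
Apply (B.3) to $(f_i)$ with $\Lambda=C\varepsilon$. Then apply it to $(f_i^2)$, with $\Lambda=C\varepsilon^2$ and $\sum_i\mathbb Ef_i^4\le C\varepsilon^2\zeta^2$. ∎

**Lemma C.4.** *Assume (4.2) and $\Delta_n\to0$. Let $s_n\ge\delta$ satisfy $s_n^\theta\log n\to0$. Write $m=m(x)$ and $\omega=\operatorname{Exp}_mv$. Uniformly over $x\in\mathcal X_0$ and $\|v\|\le s_n$, after parallel transport to $m$,*
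$$\widehat S(x,\omega)=\widehat S(x,m)-A(x)v+o(\|v\|)+o_p(N^{-1/2}),\qquad N\widehat V(x,\omega)=N\widehat V(x,m)+o_p(1).$$
*If $F(\cdot;x)$ has uniformly bounded third derivatives near $m$, the term $o(\|v\|)$ is $O(\|v\|^2)$.*

*Proof.* Apply Lemma C.3(iii) with $\eta=1/n$ and $s=s_n$, so that $\zeta\log n\to0$. This gives the statement on $\widehat V$. By (C.2), it remains to show that
$$\mathsf S\{F(\cdot;x)\}(\omega)=-\Pi A(x)v+o(\|v\|)+O(\delta).$$

Lemma C.2 gives $0\preceq A(x)\preceq CI$. Let $R$ be the remainder in (4.2), and put $s=\|v\|+\delta$. Then $C\|\cdot\|^2-R$ is convex. Also $|R|\le\gamma^2s^2$ on the ball of radius $4s$, where $\gamma\to0$ uniformly as $s\to0$.

Let $g$ be a supergradient of $R$ at a point of norm at most $3s$. A step of length $\gamma s$ in the direction $-g$ gives
$$-2\gamma^2s^2\le-\gamma s\|g\|+C\gamma^2s^2.$$
So $R$ is $C\gamma s$-Lipschitz on the ball of radius $3s$. With bounded third derivatives, it is $Cs^2$-Lipschitz there. Apply Lemma C.1(iii) with $u_0=-A(x)v$. ∎

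## D Gaussian approximation and validity of calibration

Let $\mathcal T_0\subseteq\mathcal T$ consist of the indices with $x\in\mathcal G_n$ and bandwidths $(h,b)$. Put
$$T_0=\sup_{t\in\mathcal T_0}\frac{\sum_ia_i(t)}{\|a(t)\|}=\sup_{x\in\mathcal G_n}\sup_{m\in M(x)}T(x,m),\qquad T_0^*=\sup_{t\in\mathcal T_0}\frac{\langle\xi,a(t)\rangle}{\|a(t)\|}.$$
By tameness, choose a $Cn^{-2}$-net $t_1,\dots,t_J$ of $\mathcal T_0$ with $J\le n^C$, closed under $u\mapsto-u$. Let $H$ be the distribution function of the maximum of a centered Gaussian vector whose covariance is the correlation matrix of $(\Sigma(t_j,t_l))_{j,l}$. It depends on the data only through the design. Write $\mathbb P^*$ for probability given the data.

**Proposition D.1.** *We have $d_K(T_0,H)\le C\Delta_n$. With high probability, $d_K(T_0^*,H)\le C\Delta_n$ under $\mathbb P^*$. If $\lambda\ge\lambda_0$ and $\tau\le1$, then with high probability, for every $z\in\mathbb R$,*
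$$H(z)-C\Delta_n-C(\rho_n+h)^\theta\log n\le\mathbb P^*(\widehat T^*\le z)\le H(z)+C\Delta_n.\tag{D.1}$$

*Proof.* By Lemma C.3(i) and (ii), with high probability $\|a(t)\|\ge c$ on $\mathcal T_0$ and
$$\Bigl|T_0-\max_{j\le J}\frac{\sum_i\{a_i(t_j)-\mathbb Ea_i(t_j)\}}{\Sigma(t_j,t_j)^{1/2}}\Bigr|\le C\bigl(\sqrt Nh^\beta+\varepsilon\log n+h^2\sqrt{\log n}\bigr).$$
The right side is at most $C\Delta_n/\sqrt{\log n}$. Now (G1) with $\Lambda=C\varepsilon$ and (G3) prove the first claim.

On $\{\|\xi\|\le n\}$, which has probability at least $1-1/n$, restricting $T_0^*$ to the net changes it by at most $C/n$. By Lemma C.3(ii), the conditional covariances on the net are within $C(\varepsilon\sqrt{\log n}+h^2)$ of those defining $H$. Inequalities (G2) and (G3) prove the second claim.

By Lemma B.2, $\widehat T^*\ge T_0^*$ with high probability. This gives the upper bound in (D.1).

For the lower bound, we may assume that $(\rho_n+h)^\theta\log n$ is small. Use Lemmas B.1 and C.3(iii) with the deterministic values $\eta=s=2\rho_n+1/n$. Since $\theta\le1/2$,
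$$\zeta\log n\le C(\rho_n+h)^\theta\log n+C\Delta_n.$$
Since $\widehat M\subseteq M^+$, every index $t$ entering $\widehat T^*$ has a partner $t'\in\mathcal T_0$ as in Lemma C.3(iii). Thus $\|a(t)\|\ge c$ and
$$\Bigl\|\frac{a(t)}{\|a(t)\|}-\frac{a(t')}{\|a(t')\|}\Bigr\|\le C\zeta.$$
By tameness, these difference vectors are covered by $n^C$ balls of radius $Cn^{-2}$. The Gaussian tail bound and a union bound give
$$\mathbb P^*\bigl(\widehat T^*>T_0^*+C\zeta\sqrt{\log n}\bigr)\le C/n.$$
The second claim and (G3) complete the proof. ∎

## E Proofs of the main results

**Proof of Theorem 4.1.** By Lemma B.2, the coverage event agrees with $\{T_0\le\widehat c\}$ outside an event of probability $C/n$. Let $\widehat q(\upsilon)$ be the conditional $\upsilon$-quantile of $\widehat T^*$. Put $e_1=C\Delta_n$ and $e_2=e_1+C(\rho_n+h)^\theta\log n$.

Since $H$ is continuous, (D.1) gives $\upsilon-e_1\le H(\widehat q(\upsilon))\le\upsilon+e_2$ for all $\upsilon\in(0,1)$. Therefore, with high probability,
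$$\{H(T_0)<\upsilon-e_1\}\subseteq\{T_0\le\widehat q(\upsilon)\}\subseteq\{H(T_0)\le\upsilon+e_2\}.$$
By Proposition D.1, $H(T_0)$ is within $C\Delta_n$ of the uniform law in $d_K$. Integrating over the design gives
$$-Ce_1\le\mathbb P(T_0\le\widehat q(\upsilon))-\upsilon\le Ce_2.$$

Let $j=\lceil(B+1)(1-\alpha)\rceil$. If $j\le B$, we can represent $\widehat c$ as $\widehat q(U_{(j)})$, where $U_{(j)}$ is a uniform order statistic independent of the data. Its mean $j/(B+1)$ lies between $1-\alpha$ and $1-\alpha+1/(B+1)$. Averaging over $U_{(j)}$ proves the theorem in this case.

If $j=B+1$, then $\alpha<1/(B+1)$ and the coverage is at least $1-C/n$. Both bounds hold again. ∎

**Proof of Corollary 4.2.** Let $\omega\in M^+(x)\subseteq\mathcal K$ and $s=d(\omega,M(x))$. Since $s$ is bounded, (4.1) gives $cs^\kappa\le2\tau(s+\delta)$. So either $s\le\delta\le\tau$ or $s^{\kappa-1}\le C\tau$. This bounds $\rho_n$, and Lemma B.2 then bounds the radius. For the stated bandwidths, $\Delta_n$, $\tau$ and $h$ are all polynomially small. ∎

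**Proof of Theorem 4.3.** *Step 1. The critical value.* The law $H$ is that of a maximum of at most $n^C$ standard normal variables, which include a pair $\pm Z$. Its median $\mu$ therefore lies in $[c,C\sqrt{\log n}]$.

Each fixed quantile of $H$ is bounded away from zero. By Gaussian concentration, it is also within a constant of $\mu$, so it is comparable to $\mu$. The proof of Theorem 4.1 shows that $H(\widehat c)\to1-\alpha$ in probability and that $H(T_0)$ is asymptotically uniform. Hence
$$1+T_0=O_p(\widehat c),\qquad\widehat c=O_p(\sqrt{\log n}).\tag{E.1}$$

*Step 2. Outer inclusion.* Write $m=m(x)$ and
$$W=\|\widehat\Xi^{-1/2}(v-\widehat v)\|=\|\widehat V(x,m)^{-1/2}\{\widehat S(x,m)-Av\}\|.$$
The eigenvalues of $A$ lie in $[c,C]$, by (4.1) and Lemma C.2. With high probability so do those of $N\widehat V(x,m)$, by Lemma C.3. Thus $\sqrt N\|v\|\le C(W+T_0)$. Lemma C.4 and (E.1) give, uniformly in $x\in\mathcal G_n$ and $\|v\|\le C\tau$,
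$$|T(x,\operatorname{Exp}_mv)-W|\le o_p(1)\,(W+\widehat c).\tag{E.2}$$
By Corollary 4.2, all points of the tube lie in this range with probability tending to one. This proves the outer inclusion.

*Step 3. Inner inclusion.* If $W\le(1-\vartheta)\widehat c$, then $\|v\|=O_p(\sqrt{\log n/N})=o_p(\tau)$ uniformly. By (E.2), the point $\omega=\operatorname{Exp}_mv$ satisfies $T(x,\omega)\le\widehat c$. It remains to show that $\omega\in\widehat M(x)$. We claim that
$$F(\omega;x)-F(\omega';x)\le C\|v\|\,d(\omega,\omega')\qquad\text{for all }\omega'.$$

If $d(\omega,\omega')\ge\|v\|$, this follows from $F(\omega;x)-\min F(\cdot;x)\le C\|v\|^2$. Otherwise, both points lie within $2\|v\|$ of $m$. The function $\mathbb E_xg_Y$ is convex and lies between $0$ and $C\|\cdot\|^2$, and $\mathbb E_x\operatorname{Log}_mY=0$. So $F(\cdot;x)$ is $C\|v\|$-Lipschitz on that ball, which proves the claim.

Since $\lambda\to\infty$, the claim, (B.6) and the consequences of (B.4) give $\omega\in\widehat M(x)$. ∎

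**Proof of Corollary 4.4.** *Step 1. The conditions.* Take $\beta=2+\gamma$, where $\gamma$ is the Hölder exponent of MI, and take $\eta_0$ small. Assumptions 1 and 2(i) are immediate. Their density envelopes give Assumption 2(ii), as in Remark 4.1. Assumption 2(iii) is established in the proof of their Lemma D.1.

Their Lemma B.7 shows that, uniformly near $m(x)$, the function $F(\cdot;x)$ has a Hessian bounded below and bounded third derivatives. Their Proposition B.8 gives a uniform gap between $F$ and its minimum on compact sets away from $m(x)$. With (B.4), these facts give (4.2) and (4.1) with $\kappa=2$.

Their bandwidth conditions make $h$ polynomially small and give $\Delta_n\to0$. In case (C), $\tau^{1/2}\log n=\lambda^{1/2}(\log^5n/N)^{1/4}\to0$. In case (H), they require
$$n^{2/r}\log^3n/N\to0,\tag{E.3}$$
so $\tau$ is polynomially small. Hence Theorem 4.1, Corollary 4.2 and Theorem 4.3 apply.

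*Step 2. Facts about RRBC.* Let $\widehat m$ be the local linear Fréchet estimator and $\widehat A$ its empirical Hessian. Write $w_i=w_i^{(1)}-w_i^{(2)}$, where $w^{(1)}$ is the local linear weight vector. Put $\varrho=\sqrt{\log n/N}+h^2$, so that $\sqrt N\varrho^2\to0$ and $\varrho^\theta\log n\to0$. We use the following results of MI, all uniform in $x$ and stated after parallel transport to $m$.

(a) $d(\widehat m,m)+\|\widehat A-A\|=O_p(\varrho)$. This is their Proposition C.9, their Lemma C.12 and the display after it.

(b) The leave-one-out covariance satisfies
$$\widehat\Omega=N\sum_i\bigl[\widehat A^{-1}\{w_i^{(1)}\widehat e_{1i}-w_i^{(2)}\widehat e_{2i}\}\bigr]^{\otimes2}+o_p(1),$$
where $\widehat e_{ji}$ are the residuals of the linear and quadratic fits to $\operatorname{Log}_{\widehat m}Y_i$. This follows from their Propositions E.1 and E.4.

(c) The rescaled coefficients of these fits are within $O_p(\varrho)$ of their population values at $m$. This is Step 1 of the proof of their Proposition E.1.

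The population values in (c) are $O(h)$, because $\mathbb E_z\operatorname{Log}_mY=O(h)$ on the kernel supports. So (b) remains true with both residuals replaced by $\operatorname{Log}_{\widehat m}Y_i$. Also, since $\sum_iw_i^{(1)}\operatorname{Log}_{\widehat m}Y_i=0$, the RRBC estimator can be written as
$$\widehat m_{\rm rbc}=\operatorname{Exp}_{\widehat m}\Bigl[\widehat A^{-1}\sum_iw_i\operatorname{Log}_{\widehat m}Y_i\Bigr].\tag{E.4}$$

*Step 3. Comparison.* For $\omega$ near $m$, we have $\|\psi(\omega,y)-\operatorname{Log}_\omega y\|\le C\delta D(y)$ on the response support. In case (C) this follows from smoothness. In case (H) it follows from (C.1) and geodesic convexity of $\ell(\cdot,y)$.

Trimming occurs only in case (H). There, with probability tending to one, $D(Y_i)\le n^{1/r}$ whenever $X_i\in\mathcal O$. By (A.1) and (B.3), uniformly in $x$ and for $j=1,2$,
$$\sum_i|w_i|D(Y_i)^j\mathbf 1\{N^{1/r}<D(Y_i)\le n^{1/r}\}=O_p\bigl(N^{j/r-1}+n^{j/r}\log n/N\bigr).$$
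By (E.3), this is $o_p(N^{-1/2})$ for $j=1$ and $o_p(1)$ for $j=2$. Therefore the sum in (E.4) equals $\widehat S(x,\widehat m)+o_p(N^{-1/2})$, and $\widehat\Omega=N\widehat A^{-1}\widehat V(x,\widehat m)\widehat A^{-1}+o_p(1)$.

Put $v_0=\operatorname{Log}_m\widehat m$. Lemma C.4 and (a) give $\widehat\Omega=N\widehat\Xi+o_p(1)$ and
$$\operatorname{Log}_m\widehat m_{\rm rbc}=v_0+A^{-1}\{\widehat S(x,m)-Av_0\}+O_p(\varrho^2)+o_p(N^{-1/2})=\widehat v+o_p(N^{-1/2}).$$
On sets of radius $O_p(\sqrt{\log n/N})$, the normal charts at $\widehat m_{\rm rbc}$ and $m$ differ by a translation and parallel transport, up to $O_p(\log n/N)=o_p(N^{-1/2})$. Since $1/\widehat c=O_p(1)$, the inclusions of Theorem 4.3 transfer to the RRBC sets. ∎

**Proof of Corollary 4.5.** Define $\mathcal T_0$, $T_0$, $T_0^*$ and $H$ with the bandwidths $\mathbf h_n(x)$. The first two claims of Proposition D.1 hold with the same proof.

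Choose a deterministic $\eta=o(\log^{-2}n)$, with $\eta\ge1/n$, such that the selected and deterministic indices $\chi$ are uniformly within $\eta$ with probability tending to one. Take $s=C\tau^{1/(\kappa-1)}$ in Lemma C.3(iii), so that $\zeta\log n\to0$.

Lemmas B.2 and C.3 hold for all bandwidths simultaneously. Thus the supremum of the observed statistic over the true means differs from $T_0$ by at most
$$C\bigl(\zeta\sqrt{\log n}+\sqrt Nh^\beta+\varepsilon\bigr)=o(\log^{-1/2}n).$$
The last argument in Proposition D.1, applied in both directions, gives $|\widehat T^*-T_0^*|\le C\zeta\sqrt{\log n}$ with conditional probability at least $1-C/n$. By (G3), both laws are within $o_p(1)$ of $H$ in $d_K$. Conclude as in Theorem 4.1. ∎

**Proof of Proposition 5.1.** The claim for $\widehat{\mathcal C}$ follows from Theorem 4.1 and Corollary 4.2, with $\beta=3$, $\kappa=2$ and $r=\infty$.

*Step 1. The empirical scores.* Here $m(0)=0$ and $N=n^{5/6}$, so $\log n/\sqrt N=o(h^2)$. The window contains $N(1+o_p(1))$ points, and each has local linear weight $w_i^{(1)}=(1+o_p(1))/N$, uniformly. Deleting one observation changes $w^{(1)}$ and $w$ by $O_p(1/N)$ in $\ell^1$, uniformly. Put
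$$G(\omega)=\sum_iw_i^{(1)}\operatorname{Log}_\omega Y_i,\qquad G_1(\omega)=\sum_iw_i\operatorname{Log}_\omega Y_i.$$

The full and deleted objectives converge uniformly to $F(\cdot;0)$, so all their minimizers tend to $0$. The weights are positive, so every kink of these objectives is concave. Hence each minimizer is a smooth point at which the corresponding score vanishes, and the empirical Hessian there equals $1$.

On a small fixed arc about $0$, the conditional density of $Y+\pi$ is at most $0.55/2\pi$ for predictors in the window. Apply Bernstein's inequality to arcs with endpoints on a grid of mesh $1/n$. With high probability, every subarc $I$ then satisfies
$$\#\{i:|X_i|\le h,\ Y_i+\pi\in I\}\le0.6\,N|I|/2\pi+C\log n.$$
The function $\omega\mapsto\operatorname{Log}_\omega y$ has slope $-1$ and one jump of size $2\pi$, at $y+\pi$. So, with probability tending to one, for all $\omega<\omega'$ in the arc,
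$$G(\omega)-G(\omega')\ge\frac{\omega'-\omega}3-\frac{C\log n}N,\qquad|G_1(\omega)-G_1(\omega')|\le C\Bigl(\omega'-\omega+\frac{\log n}N\Bigr).\tag{E.5}$$
The second bound also holds for $G$.

*Step 2. The center.* We have $\mathbb E_z\operatorname{Log}_\omega Y=\frac12\sin(z^2-\omega)$. Also $\sum_iw_i^{(1)}X_i^2=h^2/3+o_p(h^2)$ and $\sum_iw_iX_i^2=0$. Hoeffding's inequality on the grid and (E.5) give, uniformly on the arc,
$$G(\omega)=-\tfrac12\sin\omega+\tfrac16h^2\cos\omega+o_p(h^2),\qquad G_1(\omega)=-\tfrac12\sin\omega+o_p(h^2).$$
Thus $\widehat m=h^2/3+o_p(h^2)$. By (E.4) with $\widehat A=1$,
$$\widehat m_{\rm rbc}=\widehat m+G_1(\widehat m)=h^2/6+o_p(h^2).$$

*Step 3. The width.* Each deleted minimizer $\widehat m^{(-i)}$ satisfies $G(\widehat m^{(-i)})=O_p(1/N)$, uniformly in $i$. By (E.5), both $\widehat m^{(-i)}-\widehat m$ and $\widehat m_{\rm rbc}^{(-i)}-\widehat m_{\rm rbc}$ are uniformly $O_p(\log n/N)$. Only $O_p(N)$ of them are nonzero.

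At a single point, the RRBC multiplier statistic is conditionally $\chi^2_1$ or zero, so its critical value is $O_p(1)$. The half-width of the RRBC set is therefore $O_p(\log n/\sqrt N)=o_p(h^2)$. The set misses $0$ with probability tending to one. ∎

**Proof of Proposition 5.2.** Take a $C^2$ function $g_0$ on the circle that equals $|\omega|^\kappa$ on $[-1,1]$ and is at least $1$ elsewhere. Take a smooth $g_1$ that equals $\omega$ on $[-1,1]$. For a small fixed $a>0$ and all $t\in[0,1]$, the density associated with $a(g_0-tg_1)$ lies between $1/4\pi$ and $3/4\pi$.

For small $t$, the unique minimizer is $\omega_t=(t/\kappa)^{1/(\kappa-1)}$. Condition (4.1) holds uniformly in $t$, by the standard inequality
$$|\omega|^\kappa-\omega_t^\kappa-\kappa\omega_t^{\kappa-1}(\omega-\omega_t)\ge c_\kappa|\omega-\omega_t|^\kappa.$$

Let $s=n^{-1/(2\beta+p)}$, and let $\varphi\ge0$ be a smooth bump function with $\varphi(0)=1$. Compare the conditional laws given by $t(z)=0$ and $t(z)=c_1s^\beta\varphi(z/s)$. Both satisfy Assumption 2 with fixed constants.

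Their $\chi^2$ divergence for one observation is at most $Cc_1^2s^{2\beta+p}=Cc_1^2/n$. For small $c_1$, the two sample laws are therefore within $1/2-\alpha$ in total variation. Under the first law, the confidence set then contains both $0$ and $(c_1s^\beta/\kappa)^{1/(\kappa-1)}$ with probability at least $1-2\alpha-(1/2-\alpha)=1/2-\alpha$. ∎
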